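# How Much Data Does It Take to Trust a Linear Threshold?

Claude

*Autonomous unpublished manuscript*

**Sharp Small-Tolerance Sample Sizes under a Third-Derivative Bound**

## Abstract

A threshold is often reported as the point where a tangent line reaches a target. Hait (2026) tests whether this linear threshold is within a tolerance $\delta$ of the quadratic one, and links the quadratic threshold to the true one through a remainder ratio $\rho$. We find the least number of observations with which any procedure can certify the linear threshold against the true one. We assume Gaussian noise of known variance $\sigma^2$ and a known bound $M$ on the third derivative. Doses may be chosen adaptively.

The main result concerns power at a specified linear response of slope $b$, as $\delta\to0$ with $\rho$ bounded and much larger than $\delta^{3/2}$. The least sample size is asymptotic to $r^2\sigma^2M\,\Psi(\rho/\delta)/(|b|\delta)^3$, where $r$ depends only on level and power. We give $\Psi$ in closed form up to a critical value of $\rho/\delta$, and to within 1.5% beyond it. The calculation rests on a Landau–Kolmogorov inequality for the error of a tangent line, whose equality cases we determine.

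In this limit, passing through curvature is expensive. At $\rho=\delta/2$, the best procedure that adds the remainder bound to the curvature parameter needs about 299 times the optimal sample size at an interior reference point, and 729 times at a boundary one. For $\rho\ge\delta$ that route fails altogether. At a fixed line, certifying the true threshold takes order $\delta^{-3}$ observations, whereas certifying the curvature parameter takes order $\delta^{-6}$.

## 1 Introduction

Suppose a dose limit is found by following the tangent of a response curve to a target. Let $h_1$ be the resulting distance from the reference point, $h_2$ the distance given by the second-order expansion, and $h^*$ the true distance. Hait (2026) introduced the curvature-overstatement parameter $\Theta_{COT}$ and an equivalence test for it. A user of the limit is affected by a related quantity, $\Theta^*$:

$$\Theta_{COT}=\log(h_2/h_1),\qquad \Theta^*=\log(h^*/h_1).\tag{1}$$

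The two agree for quadratic responses. Under a third-derivative bound, Hait's Theorem 4 and Corollary 5 control their difference. This suggests a route to a statement about the truth: certify that $\Theta_{COT}$ is small, then add the remainder bound.

We ask how far that route can be improved. Sharpening the remainder bound will not help, since cubics attain it to leading order. The loss arises because $\Theta_{COT}$ depends on curvature at one point, whereas $\Theta^*$ depends on a weighted average of curvature along the way to the threshold. Data measure averages. The two-step route pays once to pass from an average to a point, and again to pass back.

**Convention.** Error control is always required over the whole smoothness class. Power is required at one specified response, which the procedure may use as a planning value. Our lower bounds therefore hold even for an experimenter whose planning guess is correct.

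**Contribution.** We (i) bound the error of a tangent line by the sizes of the function and its third derivative, and find exactly when the bound is attained; (ii) give a finite-sample lower bound for all adaptive designs; (iii) obtain the sharp small-tolerance sample size at linear responses, with a procedure attaining it; (iv) compute the exact asymptotic loss of the two-step route; and (v) treat very small gaps and curved responses.

## 2 Background and methodological context

### 2.1 Inequalities between derivatives

The best bounds on $f'$ and $f''$ in terms of $\sup|f|$ and $\sup|f'''|$ are classical, on the line (Kolmogorov, 1939) and on the half-line (Matorin, 1955). Schoenberg (1973) gives an account that pairs differentiation formulas with Euler splines. We use that method for the functional $f(h)-f(0)-hf'(0)$. The classical inequalities are the limits $h\to0$ and $h\to\infty$ of ours.

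### 2.2 Optimal recovery, design, and equivalence testing

The duality between such inequalities and linear formulas belongs to optimal recovery (Micchelli and Rivlin, 1977). Donoho (1994) and Armstrong and Kolesár (2018) use it for inference on linear functionals with a given design. Allocation in proportion to absolute weights goes back to Elfving (1952), and design at planning values to Chernoff (1953). We also use the optimal normal equivalence test (see Romano, 2005) and the intersection-union principle (Berger and Hsu, 1996).

The closest statistical result is that of Lam, Li, and Zhang (2020). For estimating a slope under a third-order Taylor bound, they show that central differences are minimax among linear estimators, and within a constant factor of minimax among all estimators. Their general lower bound, like ours, uses a perturbation that is small in supremum norm.

### 2.3 Positioning of the contribution

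The tools just listed are borrowed. To our knowledge, the inequality at finite $h$, the sample sizes for threshold adequacy, and the comparison with the two-step route are new. Hait's simulations assume an exactly quadratic response, and our results do not contradict them.

## 3 Framework and definitions

Put the reference point and the target at zero. Let $\mathcal F_M$ be the class of twice differentiable functions on $\mathbb R$ whose second derivative is $M$-Lipschitz. Doses lie in $I=\mathbb R$ (the *interior case*) or $I=[0,\infty)$ (the *boundary case*). Write $\|f\|=\sup_I|f|$. We observe

$$Y_i=m(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$

where $m\in\mathcal F_M$, the constants $M,\sigma>0$ are known, and the $\xi_i$ are independent standard normal variables. Each $X_i\in I$ may depend on earlier observations and on independent randomization.

Let $a=m(0)$, $b=m'(0)$, $q=m''(0)$, and $u=2qa/b^2$. Following Hait (2026), for $a,b\ne0$ and $u<1$ put

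$$h_1=-\frac ab,\qquad h_2=\frac{2h_1}{1+\sqrt{1-u}},\qquad \rho=\frac{Mh_2^2}{6|b|\sqrt{1-u}}.$$

The definition of $h_1$ needs only $b\neq0$. Let $h^*$ be the zero of $m$ nearest the origin on the side of $h_1$. When $a=0\ne b$, set $\Theta^*=0$. Hait's Corollary 5 states that, to leading order, $|\Theta^*-\Theta_{COT}|\le-\log(1-\rho)$.

**Definition 1 (claims).** For $\delta>0$, the claims of true adequacy, curvature adequacy, and curvature-plus-remainder adequacy are

$$\mathrm T:\ |\Theta^*|<\delta,\qquad \mathrm C:\ |\Theta_{COT}|<\delta,\qquad \mathrm{CR}:\ |\Theta_{COT}|-\log(1-\rho)<\delta.$$

A claim containing an undefined quantity is false.

**Definition 2 (sample size).** Fix $0<\alpha<\beta<1$. A procedure has *level* $\alpha$ for a claim if it affirms the claim with probability at most $\alpha$ at every $m\in\mathcal F_M$ where the claim is false. Let $n_T$, $n_C$, and $n_{CR}$ be the least sample sizes at which a level-$\alpha$ procedure affirms the respective claim with probability at least $\beta$ at a given response $m_0$.

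Define $t$, $r>0$, and $z$ by

$$2\Phi(t)-1=\beta,\qquad \Phi(t-r)-\Phi(-t-r)=\alpha,\qquad z=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha).\tag{2}$$

The following constants appear throughout.

| Case | $\kappa$ | $K$ | $K'$ | $\tau_c$ |
|---|---|---|---|---|
| Interior | $2-\sqrt2$ | $243/8$ | $9/8$ | $4/(7\sqrt2-8)\approx2.106$ |
| Boundary | $1$ | $1944$ | $243/8$ | $1$ |

## 4 Structural theory

### 4.1 The error of a tangent line

Write $R_f(h)=f(h)-f(0)-hf'(0)$. For $h,s>0$, define

$$\omega(h,s)=\sup\{R_f(h):\ f\in\mathcal F_1,\ \|f\|\le s^3/3\}.\tag{3}$$

This is the largest tangent error that a perturbation of a given size can produce. It is homogeneous of degree three in $(h,s)$.

A *contrast* is a finite sum $\sum_jw_jf(x_j)$ with nodes $x_j\in I$. Its *bias* $B$ is the supremum over $\mathcal F_1$ of $|R_f(h)-\sum_jw_jf(x_j)|$. With $|w|_1=\sum_j|w_j|$, every contrast gives $\omega\le B+|w|_1s^3/3$.

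Put $\ell=\sqrt{h^2+s^2}$ in the interior case and $\ell=h$ in the boundary case. Call $h$ *near* if $\ell\le3s$ and *far* otherwise.

**Table 1.** Bounds and nodes.

| Case | $\bar\omega(h,s)$ | $p$ | Nodes |
|---|---|---|---|
| Interior, near | $h^2(3s-\kappa h)/6$ | $(1-1/\sqrt2)h$ | $p-2s,\ p,\ p+2s$ |
| Interior, far | $(\ell^3-h^3+s^3)/3$ | $h+s-\ell$ | $p-2s,\ p,\ h$ |
| Boundary, near | $h^2(6s-h)/6$ | $s$ | $0,\ s,\ 3s$ |
| Boundary, far | $3hs^2/2$ | $s$ | $0,\ s,\ 3s,\ h$ |

In the first three rows the contrast is $h^2[x_1,x_2,x_3]f$, where brackets denote a divided difference. In the last row it is $f(h)-f(0)-h\,d_sf$, where

$$d_sf=\{-8f(0)+9f(s)-f(3s)\}/(6s).$$

**Theorem 1.** These contrasts satisfy $B+|w|_1s^3/3\le\bar\omega(h,s)$. Hence $\omega\le\bar\omega$.

*Proof.* See Proof A.1.

### 4.2 Sharpness

**Theorem 2.** Equality $\omega(h,s)=\bar\omega(h,s)$ holds if and only if $\ell\le3s$ or $\ell/s\in\{7,11,15,\dots\}$. For all $h,s>0$,

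$$\omega\ge\max\{0.995\,\bar\omega,\ \bar\omega-2s^3/3\}.\tag{4}$$

Moreover, $\omega(h,s)$ is the infimum of $B+|w|_1s^3/3$ over all contrasts.

*Proof.* See Proof A.2.

The isolated equality cases occur because a function that is extremal near the reference point is forced to oscillate with period $4s$ from then on. The bound is attained when $h$ falls on a peak.

As a function of $s^3$, $\omega$ is concave and nondecreasing. By the two theorems it runs from $0$ to $\infty$, so it is continuous and strictly increasing. We may therefore define

$$\Psi(\tau)=\frac1{24\,\tau^3v^6},\qquad\text{where } 6\,\omega(1,v)=\frac1\tau.\tag{5}$$

Define $\bar\Psi$ in the same way from $\bar\omega$.

**Corollary 1.** For $0<\tau\le\tau_c$,

$$\Psi(\tau)=\frac{K\tau^3}{(1+\kappa\tau)^6}.$$

For $\tau>\tau_c$ we have $0.985\,\bar\Psi\le\Psi\le\bar\Psi$, with $\bar\Psi=243/8$ in the boundary case. As $\tau\to\infty$, $\Psi(\tau)\to K'$.

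*Proof.* See Proof A.3.

## 5 Sampling theory

### 5.1 A lower bound for every design

**Theorem 3.** Let $\epsilon>0$ and $\|f\|\le\epsilon$. If $m_0+f$ and $m_0-f$ lie in $\mathcal F_M$ and a claim is false at both, its sample size at $m_0$ is at least $r^2\sigma^2/\epsilon^2$. If this is assumed only for $m_0+f$, the sample size is at least $z^2\sigma^2/\epsilon^2$.

*Proof.* See Proof A.4.

### 5.2 Linear responses

**Theorem 4 (main result).** Fix $M$, $\sigma$, and $b\ne0$. Let $m_0(x)=b(x-h)$ with $h>0$, so that $\rho=Mh^2/(6|b|)$, and put $\tau=\rho/\delta$. Let $\delta\to0$, with $h$ allowed to vary so that $\rho$ stays bounded and $\rho/\delta^{3/2}\to\infty$. Then

$$n_T\sim\frac{r^2\sigma^2M}{(|b|\delta)^3}\,\Psi(\tau),\qquad n_C\sim\frac{r^2\sigma^2M}{(|b|\delta)^3}\,K\tau^3.\tag{6}$$

If $\limsup\tau<1$, then $n_{CR}\sim n_C/(1-\tau)^6$. If $\tau\ge1$, then $n_{CR}=\infty$.

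*Proof.* See Proof A.5.

Substituting Corollary 1 gives the comparison we set out to make.

**Corollary 2.** In Theorem 4 with $\tau$ fixed,

$$\frac{n_C}{n_T}\to(1+\kappa\tau)^6\quad(\tau\le\tau_c),\qquad \frac{n_{CR}}{n_T}\to\left(\frac{1+\kappa\tau}{1-\tau}\right)^6\quad(\tau<1).$$

With $h$ fixed, $n_T\sim K'r^2\sigma^2M/(|b|\delta)^3$, while $n_C$ has order $\delta^{-6}$.

These ratios compare optimal procedures, so no better estimator of curvature can reduce them. For fixed $h$, being unable to sample below the reference point multiplies $n_T$ by 27 in the limit.

### 5.3 Small gap

Formula (6) falls rapidly as the threshold approaches the reference point. The fall stops at the edge of the range covered by Theorem 4, because there the gap $a$ is no larger than its own estimation error.

**Theorem 5.** Fix $M$, $\sigma$, and $b\ne0$, and let $m_0(x)=b(x-h)$ with $0\le h=O(\delta^{3/4})$ as $\delta\to0$. Then $n_T$ has exact order $\delta^{-3/2}$.

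*Proof.* See Proof A.6.

### 5.4 Curved responses

The cubic law also holds at tolerances bounded away from zero, with the distance to the margin in place of $\delta$.

**Theorem 6.** Fix $m_0\in\mathcal F_{M_0}$ with $0\le M_0<M$. Suppose that $h_1>0$, that $h^*$ exists with $m_0'(h^*)\ne0$, and that $\Theta^*\ne0$. Let $\delta=|\Theta^*|+\Delta$. As $\Delta\downarrow0$,

$$K'(M-M_0)-o(1)\ \le\ \frac{n_T\,(|b|\Delta)^3}{z^2\sigma^2}\ \le\ K'(M+M_0)+o(1).$$

If $m_0$ is quadratic, then $n_T\sim K'z^2\sigma^2M/(|b|\Delta)^3$, while $n_C$ is at least a positive constant times $\Delta^{-6}$.

*Proof.* See Proof A.7.

## 6 Adequacy inference

**Algorithm 1.** Given a planning line $m_0(x)=b(x-h)$:

1. Solve $M\bar\omega(h,s)=\delta|b|h$ for $s$, reduce $s$ slightly, and take the contrast in Table 1.
2. Allocate slightly more than $9r^2\sigma^2/(M^2s^6)$ observations to its nodes in proportion to $|w_j|$. Form $W=\sum_jw_j\bar Y_j$.
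3. With a vanishing fraction of further observations, check on a grid that the response is close to $m_0$.
4. Affirm T if the check passes and $|W|\le t\,\mathrm{sd}(W)$, where $t$ is computed for a power slightly above $\beta$.

Proof A.5 specifies the grid and the slack. Under the conditions of Theorem 4, the procedure has level $\alpha$ for all small $\delta$, whether or not the planning line is correct. As the slack is removed, it attains (6) for $\tau\le\tau_c$, and its asymptotic efficiency is at least 98.5% for larger $\tau$.

In the three-node cases, $W=h^2\hat q/2$, where $\hat q$ is the curvature of the quadratic fitted to those nodes. Thus $-W/(bh)$ is the first-order form of Hait's estimator, with $a$ and $b$ at their planning values. At the right doses, and with its bias measured against $\Theta^*$, that statistic gives an asymptotically optimal test of true adequacy for $\tau\le\tau_c$.

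## 7 Numerical illustration

**Table 2.** Limiting sample-size ratios from Corollary 2.

| $\rho/\delta$ | Interior $n_C/n_T$ | Interior $n_{CR}/n_T$ | Boundary $n_C/n_T$ | Boundary $n_{CR}/n_T$ |
|---|---|---|---|---|
| 0.10 | 1.41 | 2.65 | 1.77 | 3.33 |
| 0.25 | 2.27 | 12.8 | 3.81 | 21.4 |
| 0.50 | 4.67 | 299 | 11.4 | 729 |
| 1.00 | 15.9 | $\infty$ | 64 | $\infty$ |

Theorem 3 also applies without a limit. Take $\sigma=0.5$, $\alpha=0.05$, and $\delta=\log1.1$, as in Hait's simulations. Take $m_0(x)=x-1$, which is consistent with the standard errors reported for the linear condition. In that condition Hait's test, which assumes a quadratic model, affirms adequacy in 76.3% of samples at $n=500$.

Now allow $M=1$, and let $f(x)=\sin(\pi x)/(10\pi)$. The responses $m_0\pm f$ lie in $\mathcal F_1$, are increasing, and vanish at 1. They have $\Theta^*=\log(1\pm0.1)$, so T is false at both. By Theorem 3, every level-0.05 procedure has power below 14% at $n=500$, whatever its design. Power of 80% requires more than 2100 observations.

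## 8 Discussion

In the setting of Theorem 4, the ratio $\rho/\delta$ determines how much the curvature approach can be improved. When this ratio tends to zero, nothing is lost asymptotically. When it is one quarter, the two-step route already costs more than ten times the optimum. When it reaches one, that route certifies nothing, although the true threshold can still be certified.

The results have limits. The upper bounds are asymptotic and use planning values, and we have not calibrated the grid check for small samples. Beyond $\tau_c$ we have no exact formula for $\Psi$ between the equality cases of Theorem 2.

Extensions. It remains to close the gap in Theorem 6 when $M_0>0$, and to find the corresponding constants for binary responses and for bounds on higher derivatives.

## Appendix A. Mathematical proofs

### Proof A.1: Theorem 1

By scaling, take $s=1$. Let $U$ have density $2(h-x)/h^2$ on $[0,h]$. Let $V$ be triangular on $[x_1,x_3]$ with mode $x_2$. Taylor's formula gives $R_f(h)=\frac12h^2\,\mathbb Ef''(U)$, and the Hermite–Genocchi formula gives $[x_1,x_2,x_3]f=\frac12\mathbb Ef''(V)$. In terms of distribution functions,

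$$R_f(h)-h^2[x_1,x_2,x_3]f=\frac{h^2}2\int f'''\,(F_V-F_U).\tag{A1}$$

The three weights have signs $+,-,+$ and sum to zero. Hence

$$B\le\frac{h^2}2\int|F_V-F_U|,\qquad |w|_1=\frac{2h^2}{(x_2-x_1)(x_3-x_2)}.$$

*Interior, near.* Both medians equal $p$, and $h-p\le2$. For $x\ge p$,

$$1-F_U(x)=\tfrac12\Big(1-\frac{x-p}{h-p}\Big)_+^2\le\tfrac12\Big(1-\frac{x-p}{2}\Big)_+^2=1-F_V(x).$$

On $[0,p]$ the density of $U$ is at least $1/(h-p)\ge1/2$, and that of $V$ is at most $1/2$. So $F_V\ge F_U$ to the left of $p$. It follows that

$$\int|F_V-F_U|=\mathbb E|V-p|-\mathbb E|U-p|=(2-\kappa h)/3.$$

Also $|w|_1=h^2/2$.

*Interior, far.* Here $0<p<1$ and $(h-p)(h-p+2)=\ell^2-1=h^2$, so the two densities agree on $[p,h]$. On $[0,p]$ the density of $U$ decreases and that of $V$ increases. Thus $F_V>F_U$ on $(p-2,p)$, with equality elsewhere. The integral is $\mathbb EU-\mathbb EV=2(\ell-h)/3$, and $|w|_1=\ell+1$.

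*Boundary, near.* With $(\vartheta_1,\vartheta_2,\vartheta_3)$ uniform on the simplex, we may take $U=h\vartheta_3\le\vartheta_2+3\vartheta_3=V$. The integral is $(4-h)/3$, and $|w|_1=h^2$.

*Boundary, far.* Newton's interpolation formula gives

$$f'(0)-d_1f=3\,[0,0,1,3]f.\tag{A2}$$

The right side is half the average of $f'''$ under a density positive on $(0,3)$. So $B\le h/2$. The weights are $4h/3-1$, $-3h/2$, $h/6$, and $1$, so $|w|_1=3h$.

In each case the bound on $B$ and $|w|_1/3$ add up to $\bar\omega(h,1)$. $\square$

### Proof A.2: Theorem 2

Take $s=1$. Any subset of $\mathcal F_1$ that is bounded at three fixed points is relatively compact for locally uniform $C^2$ convergence, by Arzelà–Ascoli. In particular the supremum (3) is attained.

*The extremal function.* Let $P$ be the Euler spline of period 4 given by

$$P(x)=-\tfrac13+\tfrac12x^2-\tfrac16|x|^3,\qquad |x|\le2.$$

Then $P\in\mathcal F_1$ and $|P|\le1/3$, with $P=1/3$ exactly on $2+4\mathbb Z$. In the interior case let $f_0(x)=P(x-p)$. In the boundary case let $f_0(x)=P(x-1)$ for $x\ge1$, and continue the cubic piece on $[1,3]$ to all $x<1$. This boundary function has $f_0(0)=1/3$ and $f_0'(0)=-3/2$, and it decreases on $[0,1]$. In both cases $f_0$ is admissible in (3).

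For near $h$, $f_0''(x)$ equals $1-|x-p|$ or $2-x$ on $[0,h]$, respectively. Hence $R_{f_0}(h)=\frac12h^2\,\mathbb Ef_0''(U)=\bar\omega$.

For far $h$ we have $h-p=\ell-1$ and

$$\bar\omega=\tfrac13-f_0(0)-hf_0'(0).\tag{A3}$$

This is immediate in the boundary case. In the interior case it follows from $-f_0(0)=y/2-y^3/6$ and $-f_0'(0)=(1-y^2)/2$, where $y=\ell-h$. Thus $R_{f_0}(h)=\bar\omega-\frac13+P(\ell-1)$. This proves $\omega\ge\bar\omega-2/3$, and equality $\omega=\bar\omega$ for $\ell=7,11,\dots$.

*No other equality cases.* Suppose $h$ is far and $f$ attains $\bar\omega$. Then $f(x_j)=\operatorname{sgn}(w_j)/3$ at every node, including $f(h)=1/3$, and $f$ attains the bias bound.

In the interior case, (A1) forces $f'''=1$ almost everywhere on $(p-2,p)$. Also $f'(p)=0$, because $p$ is a minimum. In the boundary case, (A2) forces $f'''=-1$ almost everywhere on $(0,3)$. Together with the values at the nodes, these conditions give $f=f_0$ on the respective interval. So $f-f_0$ and its first two derivatives vanish at $p$.

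On $(p,p+2)$ we have $f_0'''=-1$, so $(f-f_0)'''\ge0$. But $f(p+2)\le1/3=f_0(p+2)$. Therefore $f=f_0$ on $[p,p+2]$. Repeating the argument with alternating signs gives $f=f_0$ on $[p,\infty)$. Hence $P(\ell-1)=1/3$, as required.

*The factor 0.995.* Let $h$ be far. We give up a little slope in order to place a peak at $h$. For $0\le\zeta\le1/\sqrt2$, put $H=1+\sqrt{1+2\zeta^2}$ and

$$g(x)=x-\tfrac12x^2+(x-H+\zeta)_+^2,\qquad 0\le x\le H.$$

Then $g(0)=g(H)=0$, $g'(0)=1$, $|g''|=1$ almost everywhere, and $g'(H)=2\zeta-\sqrt{1+2\zeta^2}\in[-1,0]$. The function is first concave, and then convex and decreasing, so $g\ge0$.

Its integral is $A=H^2/2-H^3/6+\zeta^3/3$, and

$$\frac{dA}{d\zeta}=\zeta^2\Big(1-\frac{2\zeta}{\sqrt{1+2\zeta^2}}\Big)\ge0.$$

Thus $2/3\le A\le1/3+\sqrt2/4$. Consequently $k=\{2/(3A)\}^{1/3}$ satisfies $0.995<\sqrt k\le1$.

Put $y_1=p/\sqrt k$ and $y_2=y_1+kH$. Define a continuous function $f$ by

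$$\begin{aligned}
f(x)&=f_0(\sqrt k\,x), && x\le y_1,\\
f'(x)&=k^2g\{(x-y_1)/k\}, && y_1\le x\le y_2,\\
f(x)&=\tfrac13+kg'(H)\{P(x-y_2)+\tfrac13\}, && x\ge y_2.
\end{aligned}$$

The middle piece rises by $k^3A=2/3$, from $-1/3$ to $1/3$. The first two derivatives match at both joins, and $f$ is admissible in (3).

The point $y_2$ depends continuously on $\zeta$ and equals $p+2<h$ at $\zeta=0$. Either $y_2=h$ for some $\zeta$, or $y_2<h$ at $\zeta=1/\sqrt2$, where the last piece is constant. In either case we obtain $f(h)=1/3$. By (A3),

$$R_f(h)=\tfrac13-f_0(0)-\sqrt k\,hf_0'(0)\ge\sqrt k\,\bar\omega.$$

*Duality.* This is the standard optimal-recovery argument. Let $S_i\subset I$ be increasing finite sets, each with at least three points, whose union is dense. For $y\in\mathbb R^{S_i}$ let

$$G_i(y)=\sup\{R_f(h):\ f\in\mathcal F_1,\ \max_{S_i}|f-y|\le1/3\}.$$

By compactness, $G_i(0)\downarrow\omega$. The function $G_i$ is concave, never $+\infty$, and finite near 0, so it has a supergradient $w$ at 0. Given $f\in\mathcal F_1$, choose $y_j=f(x_j)-\operatorname{sgn}(w_j)/3$. Then

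$$R_f(h)\le G_i(y)\le G_i(0)+\sum_jw_jf(x_j)-|w|_1/3.$$

Applying this to $\pm f$ gives $B+|w|_1/3\le G_i(0)$. $\square$

### Proof A.3: Corollary 1

In the near range, (5) reads $3v-\kappa=1/\tau$ in the interior case and $6v-1=1/\tau$ in the boundary case. That range is $v\ge1/\sqrt8$ or $v\ge1/3$, which means $\tau\le\tau_c$. This gives the closed form.

For $\tau>\tau_c$, let $\bar v\le v$ solve $6\bar\omega(1,\bar v)=1/\tau$. Both values are in the far range, where $\bar\omega(1,v)/v^2$ is nondecreasing. By (4), $1\ge0.995(v/\bar v)^2$. Hence $\Psi/\bar\Psi=(\bar v/v)^6\ge0.995^3>0.985$. In the boundary case $\tau\bar v^2=1/9$, so $\bar\Psi=243/8$.

Finally, (4) shows that as $v\to0$, $\omega(1,v)$ is asymptotic to $v^2/2$ or $3v^2/2$. So $\tau v^2$ tends to $1/3$ or $1/9$, and $\Psi\to K'$. $\square$

### Proof A.4: Theorem 3

Let $Z_1,\dots,Z_n$ be independent $N(\vartheta,\sigma^2/\epsilon^2)$ variables, and let the $\xi_i$ be independent standard normals. Run the procedure, answering its request $X_i$ with

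$$Y_i=m_0(X_i)+f(X_i)Z_i+\sigma\sqrt{1-f(X_i)^2/\epsilon^2}\;\xi_i.$$

Given the past and $X_i$, this has the law of an observation from $m_0+\vartheta f$. By sufficiency, the procedure thus yields a randomized test based on a single variable $Z\sim N(\vartheta\nu,1)$, where $\nu=\sqrt n\,\epsilon/\sigma$.

Consider tests that affirm with probability at least $\beta$ at $\vartheta=0$. By the Neyman–Pearson lemma, the average probability at $\vartheta=\pm1$ is smallest for the region $|Z|\le t$. Hence $\Phi(t-\nu)-\Phi(-t-\nu)\le\alpha$, so $\nu\ge r$. With $\vartheta=1$ alone, the best region is $Z\le\Phi^{-1}(\beta)$, which gives $\nu\ge z$. $\square$

### The grid check

In the remaining proofs we rescale both axes, reversing the response axis if necessary, so that $M=m_0'(0)=1$. This preserves the claims and the quantity $\sigma^2M/|b|^3$. Write $f=m-m_0$, which lies in $\mathcal F_2$.

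Given $\lambda,L>0$ and an integer $J\ge2$, define

$$\mathcal N=\{m\in\mathcal F_1:\ |f(j\lambda)|\le2\lambda^3\text{ for }j=0,\dots,J\}.$$

The check takes $\lceil L\lambda^{-6}\rceil$ observations at each grid point. It passes if every sample mean is within $\lambda^3$ of $m_0$. Outside $\mathcal N$, it passes with probability at most $e^{-L/(2\sigma^2)}$. At $m_0$, it fails with probability at most $2(J+1)e^{-L/(2\sigma^2)}$.

There is an absolute constant $C_0$ such that, on $\mathcal N$,

$$|f^{(i)}(x)|\le C_0\lambda^{3-i},\qquad i=0,1,2,\quad -\lambda\le x\le J\lambda.\tag{A4}$$

To see this, scale to $\lambda=1$. Three consecutive grid points lie within distance 3 of $x$. The quadratic Taylor polynomial of $f$ at $x$ is bounded by $2+9$ at those points, so its coefficients are bounded.

### Proof A.5: Theorem 4

If $\tau\ge1$, then CR is false at $m_0$, so $n_{CR}=\infty$. For the other assertions it suffices to treat subsequences along which $\tau$ converges in $[0,\infty]$. The hypotheses say that $h$ is bounded and $h/\delta^{3/4}\to\infty$.

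*Step 1: localization.* Put

$$s_0=\max(\delta^{1/2},\delta/h),\qquad L=(\delta^{1/4}/s_0)^{1/2},\qquad \lambda=Ls_0,\qquad J=\lceil2h/\lambda\rceil+2.$$

Then $L\to\infty$ and $\lambda=\delta^{1/4}/L$, so $\lambda^4=o(\delta)$ and $\lambda^3=o(h)$. If $h\le\delta^{1/2}$, then $J=O(1)$. Otherwise $\lambda=L^{-3}$. In both cases $J=O(L^3)$.

The check therefore uses $O(L^4\lambda^{-6})=o(s_0^{-6})$ observations, and both of its error probabilities tend to zero.

*Step 2: reduction to a linear functional.* All estimates in this step are uniform on $\mathcal N$. By (A4), $m(0)\sim-h$ and $m'=1+o(1)$ on $[0,2h]$. So $h^*$ exists and equals $h+O(\lambda^3)$. The identity $0=m'(0)(h^*-h_1)+R_f(h^*)$ gives

$$e^{-\Theta^*}-1=\frac{S(h^*)}{m'(0)},\qquad S(x)=\frac{R_f(x)}x=\int_0^1\{f'(yx)-f'(0)\}\,dy.\tag{A5}$$

Since $|S'|\le C_0\lambda$, we have $S(h^*)=S(h)+O(\lambda^4)$. Hence

$$e^{-\Theta^*}-1=\{1+o(1)\}R_f(h)/h+o(\delta).$$

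Also $u=-\{2+o(1)\}hf''(0)=o(1)$. It follows that $\Theta_{COT}=\{1+o(1)\}u/4$ and $\rho(m)=\{1+o(1)\}\tau\delta$.

Assign to each claim a functional $\Lambda$ and a margin $D$:

| Claim | $\Lambda f$ | $D$ |
|---|---|---|
| T | $R_f(h)$ | $\delta h$ |
| C | $f''(0)$ | $2\delta/h$ |
| CR | $f''(0)$ | $2(1-\tau)\delta/h$ |

For each fixed $\gamma\in(0,1)$ and all small $\delta$, we have shown that on $\mathcal N$

$$\text{the claim is true if }|\Lambda f|\le(1-\gamma)D,\text{ and false if }|\Lambda f|\ge(1+\gamma)D.\tag{A6}$$

*Step 3: the scale.* Let $\omega_\Lambda(s)$ be the supremum (3) with $\Lambda f$ in place of $R_f(h)$, and measure the bias of contrasts against $\Lambda f$.

For $\Lambda f=f''(0)$, the classical values are $\omega_\Lambda(s)=s$ in the interior case and $2s$ in the boundary case. Indeed, the contrast $2[-2s,0,2s]f$ has $B\le2s/3$ and $|w|_1=s^{-2}$. The contrast $2[0,s,3s]f$ has $B\le4s/3$ and $|w|_1=2s^{-2}$. The resulting bounds are attained by $s^3P(x/s)$ and $s^3f_0(x/s)$, respectively.

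Let $s$ solve $\omega_\Lambda(s)=D$. By Theorems 1 and 2, $\omega(h,s)$ is within constant factors of $hs\min(h,s)$. Hence $s=O(s_0)$ for all three claims. We show that the sample size is asymptotic to $9r^2\sigma^2/s^6$. Since $h^2=6\tau\delta$, and $s=vh$ for claim T, this gives every formula in the theorem.

*Step 4: lower bound.* Fix $\theta>1$. Then $\liminf\omega_\Lambda(\theta s)/D>1$. This is clear for C and CR. For T with $\lim\tau\in(0,\infty)$, it follows from continuity and strict monotonicity of $\omega$. For T with $\tau\to0$ or $\tau\to\infty$, the ratio tends to $\theta$ or $\theta^2$ by Theorem 2.

Let $f$ attain $\omega_\Lambda(\theta s)$. Since $s=o(\lambda)$, both $m_0\pm f$ eventually lie in $\mathcal N$. By (A6) the claim is false at both. Theorem 3 gives the lower bound $9r^2\sigma^2/(\theta s)^6$. Let $\theta\downarrow1$.

*Step 5: upper bound.* Fix $\theta\in(0,1)$ and put $\epsilon=(\theta s)^3/3$. For some fixed $\gamma>0$, there are contrasts with a bounded number of nodes such that eventually

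$$B+\epsilon|w|_1\le(1-\gamma)D.\tag{A7}$$

For C and CR, use Step 3 at scale $\theta s$. For T with $\tau\to0$ or $\tau\to\infty$, use Theorem 1 at scale $\theta s$, since $\bar\omega(h,\theta s)/D$ tends to $\theta$ or $\theta^2$. In the remaining case $s/h\to v\in(0,\infty)$. Theorem 2 supplies a contrast for $R_f(1)$ with $B+|w|_1(\theta v)^3/3<\omega(1,v)$, and we multiply its nodes by $h$.

Discard nodes of weight zero, and take $\lceil r^2\sigma^2|w_j|/(\epsilon^2|w|_1)\rceil$ observations at $x_j$. Then $W=\sum_jw_j\bar Y_j$ is normal with $\mathrm{sd}(W)\le\epsilon|w|_1/r$. A contrast of finite bias vanishes on lines, so $\mathbb EW=\sum_jw_jf(x_j)$. Affirm the claim if the grid check passes and $|W|\le t\,\mathrm{sd}(W)$.

Suppose the claim is false at $m$. If $m\notin\mathcal N$, the check passes with probability below $\alpha$ for small $\delta$. If $m\in\mathcal N$, then $f\in\mathcal F_1$, and (A6) and (A7) give

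$$|\mathbb EW|\ge(1-\gamma)D-B\ge\epsilon|w|_1\ge r\,\mathrm{sd}(W).$$

By (2), the procedure affirms with probability at most $\alpha$.

At $m_0$ its power is at least $\beta-o(1)$, and it uses $\{1+o(1)\}r^2\sigma^2/\epsilon^2$ observations. Run it with some $\beta'>\beta$, then let $\beta'\downarrow\beta$ and $\theta\uparrow1$. This proves the theorem.

Step 5 also applies with $\bar\omega$ in place of $\omega$ and the contrasts of Table 1 throughout. That is Algorithm 1, whose sample size therefore has $\bar\Psi$ in place of $\Psi$. $\square$

### Proof A.6: Theorem 5

For the upper bound, use the grid check alone, with $J=2$, $\lambda=c\delta^{1/4}$, and $L$ a large constant. On $\mathcal N$ we have $m'=1+o(1)$ on $[-\lambda,2\lambda]$ and $|m(0)|\le h+2\lambda^3=o(\lambda)$. If $m(0)=0$, then T holds by definition. Otherwise $h^*$ exists and $|h^*|\le2(h+2\lambda^3)$. For a small enough constant $c$, this gives $|S(h^*)|\le C_0\lambda|h^*|\le\delta/2$. By (A5), T holds throughout $\mathcal N$ for small $\delta$. The check thus has the required level and power, and it uses $O(\delta^{-3/2})$ observations.

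For the lower bound, put $s=2\delta^{1/4}$ and $m(x)=x+s^3P(x/s)$. Then $m'(0)=1$, $m''(0)=s$, and $h^*\sim s^3/3$. So $S(h^*)\sim sh^*/2\sim8\delta/3$, and T is false by (A5). Since $\|m-m_0\|\le h+s^3/3=O(\delta^{3/4})$, the second part of Theorem 3 applies. $\square$

### Proof A.7: Theorem 6

Use the grid check with $\lambda=\Delta^{3/8}$, $L=\Delta^{-1/8}$, and $J=\lceil2h^*/\lambda\rceil+2$. It takes $O(\Delta^{-11/4})$ observations, and both error probabilities tend to zero.

The first positive zero of $m_0$ is simple. By (A4), both $a$ and $h^*$ therefore change by $O(\lambda^3)=o(\Delta)$ on $\mathcal N$. Since $\Theta^*=\log(-bh^*/a)$,

$$\Theta^*(m)=\Theta^*(m_0)+\{1+o(1)\}f'(0)+o(\Delta),\qquad f'(0)=o(1).$$

Let $\Lambda f=\operatorname{sgn}\{\Theta^*(m_0)\}f'(0)$. For fixed $\gamma\in(0,1)$ and small $\Delta$, T is true on $\mathcal N$ when $\Lambda f\le(1-\gamma)\Delta$, and false when $\Lambda f\ge(1+\gamma)\Delta$.

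Put $c=1/2$ in the interior case and $c=3/2$ in the boundary case, so that $K'=9c^3$. As contrasts for $f'(0)$ on $\mathcal F_1$, the central difference $\{f(s)-f(-s)\}/(2s)$ has $B\le s^2/6$ and $|w|_1=1/s$, while $d_sf$ has $B\le s^2/2$ and $|w|_1=3/s$. In both cases $B+|w|_1s^3/3\le cs^2$. The value $f'(0)=cs^2$ is attained by $-s^3P(x/s-1)$ and by $-s^3f_0(x/s)$, respectively. On $\mathcal F_A$, the equation $cAs^2=\Delta$ corresponds to the amplitude $\epsilon=As^3/3$, for which

$$\epsilon^{-2}=K'A/\Delta^3.$$

For the lower bound, take $A=1-M_0$. Add to $m_0$ the extremal function multiplied by $A$, with the sign that makes $\Lambda f$ positive and with $cAs^2=(1+\gamma)\Delta$. The sum lies in $\mathcal N$ and violates T. Apply the second part of Theorem 3.

For the upper bound, take $A=1+M_0$, so that $f\in\mathcal F_A$ for every $m\in\mathcal F_1$. Let $cAs^2=(1-\gamma)\Delta$. Repeat Step 5 of Proof A.5 with $z$ in place of $r$, using the contrast for $\Lambda$ and $W=\sum_jw_j\{\bar Y_j-m_0(x_j)\}$. Affirm when the check passes and $W\le\Phi^{-1}(\beta)\,\mathrm{sd}(W)$. If T is false at $m\in\mathcal N$, then $\mathbb EW\ge z\,\mathrm{sd}(W)$, which gives level $\alpha$. Adjust $\beta$ as before, and let $\gamma\downarrow0$ in both bounds.

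If $m_0$ is quadratic, take $M_0=0$. In this case $u<1$ and $\Theta_{COT}=\Theta^*$ at $m_0$. Adding $\pm s^3\{P(x/s)+1/3\}$ leaves $a$ and $b$ unchanged and moves $q$ by $\pm s$. Because $\partial\Theta_{COT}/\partial q\ne0$, one sign makes C false when $s$ is a large enough constant multiple of $\Delta$. The perturbation has norm $2s^3/3$, so Theorem 3 gives the bound on $n_C$. $\square$

## References

Armstrong, T. B., & Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica, 86*, 655–683.

Berger, R. L., & Hsu, J. C. (1996). Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statistical Science, 11*, 283–319.

Chernoff, H. (1953). Locally optimal designs for estimating parameters. *The Annals of Mathematical Statistics, 24*, 586–602.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics, 22*, 238–270.

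Elfving, G. (1952). Optimum allocation in linear regression theory. *The Annals of Mathematical Statistics, 23*, 255–262.

Hait, S. (2026). Is the linear threshold good enough? A scale-free parameter and adequacy test for curvature-induced threshold displacement. arXiv:2609.11091.

Kolmogorov, A. N. (1939). On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval [in Russian]. *Uchenye Zapiski Moskovskogo Gosudarstvennogo Universiteta, Matematika, 30*, 3–16.

Lam, H., Li, H., & Zhang, X. (2020). Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

Matorin, A. P. (1955). On inequalities between the maxima of the absolute values of a function and its derivatives on a half-line [in Russian]. *Ukrainskii Matematicheskii Zhurnal, 7*, 262–266.

Micchelli, C. A., & Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal estimation in approximation theory* (pp. 1–54). Plenum.

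Romano, J. P. (2005). Optimal testing of equivalence hypotheses. *The Annals of Statistics, 33*, 1036–1047.

Schoenberg, I. J. (1973). The elementary cases of Landau's problem of inequalities between derivatives. *The American Mathematical Monthly, 80*, 121–158.
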